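# A Speed-Up Theorem for Iterated Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bournez, Cohen and Wurm proved that one fixed ReLU network with rational weights, iterated from a state holding a name of a continuous function, approximates this function uniformly. We ask how much slower a universal network is than a network designed for the function. Two facts hold unconditionally:

- **A quadratic slowdown always suffices**, whatever the dimension and the real weights of the competing network.
- **Irrational weights accelerate exhaustive search.** For every $\varepsilon>0$, a fixed ReLU network counts the satisfying assignments of any formula with $n$ variables in $2^{(1/2+\varepsilon)n}$ iterations, up to a polynomial factor. Its weights are computable in linear time.

Under a weak form of the non-uniform Strong Exponential Time Hypothesis, we then prove that the exponent 2 is optimal for every universal network with rational weights. Under the same hypothesis, one explicit Lipschitz function has no fastest network: every network that computes it, even with real weights, is polynomially slower than another one.

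**Keywords and phrases** Models of computation, Fine-grained complexity, Formal neural networks

## 1 Introduction

A universal Turing machine loses only a logarithmic factor against the machine it simulates [15]. Bournez, Cohen and Wurm [10] recently gave a universal object for approximation theory: a single ReLU network whose iterates approximate any continuous function, once a real number naming that function is placed in the initial state. They relate the number of iterations to Turing machine time up to a polynomial.

Their theorem moves all the information about the target from the weights to the state. We ask whether this move is free. *Is a universal network about as fast as every special-purpose network?*

**What is known about approximation by iteration.** Zhang, Lu and Zhao [25] approximate continuous functions by repeating a block of fixed size. Abadie, Hutter and Bölcskei [1] construct, for each continuous function on an interval, a recurrent network converging to it. These works and [26] study worst-case rates over classes of functions, while [11] studies width and verification. Our question compares two networks on the same function.

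**What is known about real weights.** Rational networks simulate Turing machines in linear time [21]. Real weights give the power of polynomial advice, because $T$ iterations depend on only $O(T)$ digits of each weight [20]. The classes in between are governed by the resource-bounded Kolmogorov complexity of the weights [4]. Up to polynomials, then, a real weight is a string of advice, and a name could hold it equally well.

Large speed-ups are known when one adds operations on pairs of variables, such as multiplication and division, to random access machines [8] or to networks [5]. A ReLU network has no such operation. We know of no earlier result showing that easily computable weights accelerate it.

**Our results.** We show that multiplying by a real constant is a resource distinct from knowing its digits. A few lacunary constants nearly halve the exponent of exhaustive search. We also show that any fixed number of constants can be simulated in subquadratic amortized time. Together, these two facts give a conditional speed-up phenomenon reminiscent of Blum's [9], for an explicit function.

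## 2 Our contributions

A *net* is a map $N:\mathbb R^k\to\mathbb R^k$ given by ReLU hidden layers and an affine output layer. Its $T$-th iterate is $N^{[T]}$. We count biases among the weights. A net has *$s$ irrational weights* if $s$ distinct irrational values occur among them, and it is *rational* if $s=0$.

▶ **Definition 1.** A net $N$ *computes* $f:[0,1]^d\to[0,1]^d$ *in time $\tau$ with name* $w\in\mathbb R^{k-d-1}$ if, for all integers $p\ge1$ and all $x\in[0,1]^d$,
$$\|\pi_{[1,d]}\,N^{[\tau(p)]}(x,2^{-p},w)-f(x)\|\le 2^{-p}.$$
Here $\pi_{[1,d]}$ keeps the first $d$ coordinates and the norm is the sup-norm. Time bounds are nondecreasing, with $\tau(p)\ge p$.

This is the setting of [10], with working coordinates allowed.

▶ **Theorem 2** (Main theorem 1: A quadratic slowdown suffices). *For every $d$ there is a rational net $U$ with the following property. If some net $N$ computes $f$ in time $\tau$, then $U$ computes $f$ in time $O(\tau(p+1)^2)$, with a name of the form $(c,0,\dots,0)$. If $N$ is rational, the time is $O(\tau(p+1)\log\tau(p+1))$.*

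One might expect the second bound to hold for every $N$. The next theorem is the obstacle. For a finite or infinite binary word $u$, put $\bar u=\sum_i(2u_i+1)4^{-i}$. Write $\#\varphi$ for the number of satisfying assignments of a Boolean formula $\varphi$.

▶ **Theorem 3** (Main theorem 2: Fast counting). *For every integer $r\ge2$ there is a net with $O(r\log r)$ irrational weights that has the following property. Let $u$ encode a formula $\varphi$ with $n$ variables, and let $m=n+|u|$. From the state $(\bar u,0,\dots,0)$, the first coordinate reaches the value $2^{-n}\#\varphi$ within*
$$2^{(1/2+1/r)n}\,m^{O(1)}$$
*iterations, and keeps it. The digits of the weights are computable in linear time.*

*With the single irrational weight $\sum_{j\ge0}2^{-2^{3^j}}$, the same holds with $2^{0.9n}m^{O(1)}$ iterations.*

Our lower bounds use the following assumption.

▶ **Hypothesis 4.** *There is no $\delta>0$ such that, for every $c$, Boolean circuits of size $O(2^{(1-\delta)n})$ compute $\#\varphi$ for formulas with $n$ variables and length at most $n^c$.*

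It follows from the non-uniform Strong Exponential Time Hypothesis, which makes the same assertion for $k$-SAT (see [16]). It also follows from the weaker variant for satisfiability of formulas (see [2]).

The *exponent* of a time bound $\tau$ is $\limsup_p \log\tau(p)/\log^2p$. Logarithms are in base 2.

▶ **Theorem 5** (Main theorem 3: Speed-up). *There is an explicit 1-Lipschitz function $f_\#:[0,1]\to[0,1]$ with the following properties.*

1. *It is computed with exponent at most $1$ by a rational net, at most $0.9$ by a net with one irrational weight, and at most $\frac12+O(\frac{\log s}{s})$ by a net with at most $s$ irrational weights, for $s\geq2$.*
2. *Assume Hypothesis 4. Whatever name is used, a rational net computing $f_\#$ has exponent at least $1$, and a net with $s$ irrational weights has exponent at least $\frac12+\frac1{200(s+1)}$.*

Taking $s$ large in the first item answers our question.

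▶ **Corollary 6.** *Assume Hypothesis 4. For every net $U$ there are $\varepsilon>0$ and a net computing $f_\#$ in some time $\tau$, such that no name makes $U$ compute $f_\#$ in time $O(\tau^{1+\varepsilon})$. If $U$ is rational, any $\varepsilon<1$ can be prescribed.*

**Main technical contribution.** Besides Theorem 3, the main ingredient is a subquadratic simulation of arbitrary real weights. It makes no Diophantine assumption on them.

▶ **Proposition 7** (Many orbits at once). *Let $N$ have $s$ irrational weights, let $\gamma=\frac1{50(s+1)}$, and fix a bounded set of states. For large $T$ and all $Z\ge T^2$, a Boolean circuit of size $Z\,T^{2-\gamma}(\log Z)^{O(1)}$ computes the images of $Z$ such states under $N^{[T]}$ within $2^{-T}$, from their first $O(T)$ digits.*

**Discussions.** Item 2 of Theorem 5 and Corollary 6 are conditional. All our other statements are unconditional. Some assumption is to be expected: if $\#\varphi$ had circuits of polynomial size, a rational net could read them from its name and compute $f_\#$ with exponent $0$.

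## 3 Basic definitions and statements

Constants in $O(\cdot)$ may depend on the net being simulated and on the bounded set of initial states. The notation $\tilde O$ hides polylogarithmic factors. The next lemma is the linear precision principle of [20].

▶ **Lemma 8.** *For a net $N$ and a bounded set of initial states, there is an integer $C$ such that the following holds for all $T\ge1$. During $T$ iterations, all values are at most $2^{CT}$ in absolute value. Perturbing the initial state, the weights, and every neuron output at every iteration by at most $2^{-CT}$ changes the final state by at most $2^{-T}$.*

**Proof.** Each layer multiplies sizes and errors by at most a constant, uniformly for weights within distance 1 of the given ones. There are $O(T)$ layers. So values are $2^{O(T)}$ and the final error is $2^{O(T)-CT}$, where the implied constants do not depend on $C$. ◀

We use the following published results. All Turing machines are multitape.

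- Two $k$-bit integers can be multiplied in time $O(k\log k)$ [14]. By Newton's iteration, division to $k$ significant bits has the same order of cost as multiplication.
- A machine running in time $t$ is simulated by circuits of size $O(t\log t)$ [18].
- A formula of length $m$ can be converted in polynomial time into an equivalent one of depth $O(\log m)$ [22].
- Two 0/1 matrices of sizes $L\times L^{0.1}$ and $L^{0.1}\times L$ can be multiplied over $\mathbb Z$ in time $\tilde O(L^2)$ [12]. See [23] for the implementation on a Turing machine.

## 4 Programming with Neural Networks

We use a language close to those of [10, Section 4] and [1]. A *program* has finitely many variables in $[-1,1]$ and finitely many lines, of three kinds:

- an assignment $z\leftarrow\Gamma(z)$ to the vector of variables, where $\Gamma$ is a rational net whose outputs are clipped to $[-1,1]$;
- an assignment $y\leftarrow\omega y$ to one variable, for a real constant $\omega\in(0,1)$;
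- a test, which branches according to whether a variable is $0$ or $1$.

A run is *clean* if every tested value is $0$ or $1$. To halt is to repeat an identity assignment forever.

▶ **Lemma 9** (From a program to a net). *For every program there is a net that reproduces its clean runs, one line per iteration. Its additional coordinates start at $0$, and its only irrational weights are among the constants $\omega$.*

**Proof.** Keep an indicator $e_\ell\in\{0,1\}$ for each line, representing that of the first line as one minus the sum of the others. For $e\in\{0,1\}$ and $|y|\le1$,
$$ey=\mathrm{ReLU}(y+e-1)-\mathrm{ReLU}(-y+e-1).$$
The next variables and the next indicators are sums of such products. Writing $\omega y=\mathrm{ReLU}(\omega\,\mathrm{ReLU}(y))-\mathrm{ReLU}(\omega\,\mathrm{ReLU}(-y))$ introduces no other irrational weight. ◀

Let $\sigma$ denote clipping to $[0,1]$. As in [21], a variable $y=\bar u$ is a stack. Its top bit is $\sigma(4y-2)$, its nonemptiness is $\sigma(4y)$, and pushing and popping are affine. Programs therefore run Turing machines with constant overhead. They can load a $q$-digit dyadic into a variable in $O(q)$ steps by Horner's rule. They can also recover $p$ from $y=2^{-p}$, by doubling $y$ until $\sigma(2y-1)=1$.

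The conversion from a real to a word takes quadratic time in [10]. We need linear time.

▶ **Lemma 10** (Linear-time decoding). *Fix an integer $\kappa\ge2$. Given $q$ in unary, and $z\in[0,1]$ at distance at least $\delta=2^{-q-\kappa}$ from $2^{-q}\mathbb Z$, a rational program writes the first $q$ binary digits of $z$ on a tape, in a clean run of $O(q)$ steps.*

**Proof.** Produce $\delta$ by halving, set $S=0$, and repeat $q$ times:
$$y\leftarrow\min(\mathrm{ReLU}(z-\tfrac12),\delta),\qquad S\leftarrow(S+\delta+2y)/4,\qquad z\leftarrow2\min(z,1-z).$$
In round $i=0,\dots,q-1$, the value of $z$ is at distance at least $2^i\delta$ from $2^{i-q}\mathbb Z$, which contains $\frac12$. Hence $y=\delta g_i$, where the bit $g_i$ records whether $z>\frac12$.

At the end, $S=\delta\cdot\overline{g_{q-1}\cdots g_0}$. After $q+\kappa$ doublings, $S$ is a stack. The $g_i$ form the classical Gray code of the input, whose digits are $b_1=g_0$ and $b_{i+1}=b_i\oplus g_i$. ◀

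This has two consequences.

- **Rounding.** If $z$ is within $2^{-q-2}$ of $j2^{-q}$ for an integer $0\le j<2^q$, then decoding $z+2^{-q-1}$ gives $j$.
- **Multiplication in linear time.** For $k$-bit integers $a,b$, load $A=2^{-k}a$. Starting from $y=0$, perform $y\leftarrow(y+b_iA)/2$ along the bits of $b$, lowest first. Then $y=2^{-2k}ab$, and rounding gives $ab$.

To handle every real input we take a median over shifted grids, an idea found in [17].

▶ **Lemma 11** (From dyadics to all reals). *Let $t$ be a time bound. Suppose that a program, given $p$ and a stack $c$, first computes an integer $q\le t(p)$. Suppose that, given next any $\tilde x\in[0,1]^d\cap2^{-q}\mathbb Z^d$, it returns a value within $2^{-p}$ of $f(x)$ for all $x\in[0,1]^d$ with $\|x-\tilde x\|\le2^{-q}$. Suppose these runs are clean and take at most $t(p)$ steps.*

*Then a net computes $f$ in time $O(t)$ with name $(c,0,\dots,0)$. It depends only on the program and on $d$, and has the same irrational weights.*

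**Proof.** Run $2d+1$ independent copies, each of which reads $(x,2^{-p},c)$ during the first iteration. Copy $j\in\{0,\dots,2d\}$ decodes $q+1$ digits of $\frac12(x_i+\frac{j2^{-q}}{2d+1})$ for each $i$, with $2^{-\kappa}\le\frac1{4d+2}$. It obtains
$$\tilde x_i=2^{-q}\left\lfloor 2^qx_i+\tfrac j{2d+1}\right\rfloor,$$
unless the number inside the floor is at distance less than $\frac1{4d+2}$ from $\mathbb Z$. For each $i$, this exception concerns at most one $j$. So at least $d+1$ copies run cleanly and halt with a correct value.

At every iteration, write the coordinatewise median of the $2d+1$ output vectors into the first $d$ coordinates. The median is a maximum of minima, hence a rational net. Once the good copies have halted, it is within $2^{-p}$ of $f(x)$, whatever the other copies do. ◀

## 5 Main Technical Statement 1: Proof of Theorem 3

We sum the formula over half of its variables, and treat the other half symbolically, as a polynomial. This split comes from Williams's Merlin–Arthur protocol [24], in which a prover supplies the polynomial. Here the net computes it.

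A whole polynomial is stored in one real variable by Kronecker substitution. Adding two polynomials then takes one step, and multiplying by an indeterminate is a long shift. Reading the coefficients is slow, but is done only once.

### 5.1 Counting with long shifts

A *shift by $e$ with accuracy $\Lambda$* replaces a variable $y$ by a number within $2^{-\Lambda}$ of $2^{-e}y$.

▶ **Proposition 12.** *Fix $r\ge2$. Given $\varphi$ and $q\ge1$ with $rq\le n$, put $Q=2^q$. A program can choose powers of two $B,K\le m^{O(1)}$ and compute $\#\varphi$ using:*

- *at most $2^{n-rq}KQ$ shifts, by amounts $B(KQ)^i$ with $0\le i<r$, and with accuracy $\Lambda=4B(KQ)^r$;*
- *$(2^{n-rq}Q+Q^r)\,m^{O(1)}$ rational steps.*

**Proof.** *Step 1: three registers.* Convert $\varphi$ into a NAND formula of depth $O(\log m)$. Reading each gate as $1-g_1g_2$ gives an integer polynomial $\tilde\varphi$ that agrees with $\varphi$ on $\{0,1\}^n$.

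Following Ben-Or and Cleve [7], use instructions $R_i\mathrel{\pm}=zR_j$ on three registers, where $z$ is a variable or $1$. If $k$ denotes the third index, the sequence
$$R_i\mathrel{\pm}=R_j,\quad R_k\mathrel{+}=g_2R_j,\quad R_i\mathrel{\mp}=g_1R_k,\quad R_k\mathrel{-}=g_2R_j,\quad R_i\mathrel{\pm}=g_1R_k$$
has the sole effect $R_i\mathrel{\pm}=(1-g_1g_2)R_j$. By recursion, a list of at most $K\le m^{O(1)}$ instructions maps $(1,0,0)$ to $(1,\tilde\varphi,0)$. Take $K$ to be a power of two.

*Step 2: few indeterminates.* Find a prime $P\in(Q,2Q]$ and put $M=P^n>2^n$. Differences between distinct elements of $\{0,\dots,Q-1\}$ are invertible modulo $M$. Lagrange interpolation therefore gives polynomials $b_1,\dots,b_q$ of degree less than $Q$, with coefficients in $[0,M)$, such that $b_j(a)$ is congruent to the $j$-th bit of $a$ for $0\le a<Q$. This takes $Q^2m^{O(1)}$ steps.

Substitute the polynomials $b_j(X_i)$, for $1\le i\le r$ and $1\le j\le q$, for the first $rq$ variables. Define
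$$F(X)=\sum_{y\in\{0,1\}^{n-rq}}\tilde\varphi\big((b_j(X_i))_{i,j},\,y\big)=\sum_{\mathbf e}c_{\mathbf e}X^{\mathbf e}\in\mathbb Z[X_1,\dots,X_r].$$
Its degree in each indeterminate is less than $D=KQ$. With $S(e)=\sum_{a=0}^{Q-1}a^e$ and $0^0=1$,
$$\#\varphi\equiv\sum_{a\in\{0,\dots,Q-1\}^r}F(a)=\sum_{\mathbf e}c_{\mathbf e}\,S(e_1)\cdots S(e_r)\pmod M.\tag{1}$$
Tabulating $S$ modulo $M$ takes $Q^2m^{O(1)}$ steps. Given the coefficients in order, and one copy of the table for each index, (1) yields $\#\varphi$ in $Q^rm^{O(1)}$ steps. It remains to find the coefficients.

*Step 3: a polynomial in one variable.* Compute $F$ in $2^{n-rq}$ rounds, one for each $y$. A round resets the registers, runs the instruction list, and adds the result to an accumulator.

Multiply by $b_j(X_i)$ using Horner's rule, and by each coefficient using doublings and additions. A round then consists of $O(KQ\log M)$ elementary operations: resets, copies, additions, subtractions, doublings, and at most $KQ$ multiplications by some $X_i$. Controlling a round takes $Qm^{O(1)}$ steps.

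Every polynomial that occurs has coefficients whose absolute values sum to at most $2^n(2QM)^K$. Choose a power of two $B\le m^{O(1)}$ such that this bound is less than $2^{B-2}$, and such that a round has at most $BQ$ elementary operations. Represent a polynomial $g$ by the real number
$$2^{-B}g\big(2^{-B},2^{-BD},\dots,2^{-BD^{r-1}}\big)\in[-\tfrac14,\tfrac14].$$
Multiplication by $X_i$ becomes a shift by $BD^{i-1}$. Every other elementary operation is one rational assignment.

*Step 4: errors and decoding.* Put $L=BD^r$, so that $\Lambda=4L$. An elementary operation at most doubles the largest error and adds at most $2^{-4L}$. A round has at most $L$ operations, so its error is at most $2^{-3L}$. Since $n+3\le B\le L$, the error of the accumulator is at most $2^{n-3L}\le2^{-L-2}$. In particular, clipping never intervenes.

The exact value of the accumulator is
$$\sum_{\mathbf e}c_{\mathbf e}\,2^{-B(1+e_1+e_2D+\dots+e_rD^{r-1})}\in2^{-L}\mathbb Z.$$
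Apply $z\mapsto(1+z)/2$ to the computed value and round to $L+1$ digits. This recovers the exact value in $O(L)$ steps. As $|c_{\mathbf e}|<2^{B-2}$, the coefficients are its balanced digits in base $2^B$, and one pass extracts them. ◀

### 5.2 Long shifts from fixed weights

Finitely many weights must serve every input length. Fix a rational $c>1$ and an integer $s\geq1$ with $c^s\ge3$. For $j\ge0$ and $0\le i<s$, put
$$e_j=2^{\lceil c^j\rceil},\qquad \omega_i=\sum_{j\equiv i\ (\mathrm{mod}\ s)}2^{-e_j}.$$
Since $e_{j+s}>e_j\ge2$, these are binary expansions of numbers in $(0,1)$. Their digits are computable in linear time.

▶ **Lemma 13.** *Let $j\ge s$ and $h\ge1$. A program using the constants $\omega_i$ shifts by $he_j$ in $O(he_{j-s})$ steps, with error at most $h\,2^{1-e_{j+s}}$.*

**Proof.** Let $i\equiv j \pmod s$. Compute $\omega_iy$, and subtract $2^{-e_l}y$ for all $l<j$ with $l\equiv j\pmod s$. One pass of $e_{j-s}$ halvings produces all these terms.

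This multiplies $y$ by a number $\omega'\in(0,1)$ with $|\omega'-2^{-e_j}|\le2^{1-e_{j+s}}$. Repeat $h$ times, and use the inequality $|a^h-b^h|\le h|a-b|$ on $[0,1]$. ◀

**Proof of Theorem 3.** By Lemma 9 it suffices to give programs. Bounded values of $n$ are treated by exhaustive search.

*Several weights.* Take $c=1+\frac1{2r}$ and the least $s$ with $c^s\ge2r$, so that $s=O(r\log r)$. Apply Proposition 12 with $q=\lfloor n/(2r)\rfloor$. We claim that a shift by any power of two $e\le\Lambda$, with accuracy $\Lambda$, costs $O(\Lambda^{1/r})$ steps.

If $e\le\Lambda^{1/r}$, use halvings. Otherwise choose $j$ with $e_j\le e<e_{j+1}$. For large $n$ we have $j\ge s$. Put $E=2^{c^j}$, so that $E\le e\le2E^c$. The quotient $h=e/e_j$ is an integer, and
$$h\le2E^{1/(2r)},\qquad e_{j-s}\le2E^{1/(2r)},\qquad e_{j+s}\ge E^{2r}\ge(e/2)^{2r/c}\ge4^{-r}\Lambda^{2/c}.$$
For large $n$, the last quantity is at least $2\Lambda$. Lemma 13 then gives cost $O(\Lambda^{1/r})$ and error at most $\Lambda2^{1-2\Lambda}\le2^{-\Lambda}$, as claimed.

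We have $\Lambda\le2^{n/2}m^{O(1)}$, $Q\le2^{n/(2r)}$ and $2^{n-rq}\le2^{n/2+r}$. The total time is therefore $2^{(1/2+1/r)n}m^{O(1)}$.

*One weight.* Take $c=3$, $s=1$ and $r=2$. Let $q=3^j$ be the power of 3 in $(0.15n,0.45n]$, so that $Q=e_j$. If $Q<8BK^2$, then $2^n\le m^{O(1)}$ and exhaustive search suffices.

Otherwise $e_{j+1}=Q^3\ge2\Lambda$. Shift by $B$ using halvings. Shift by $BKQ$ using Lemma 13, at cost $O(BKQ^{1/3})$ and with error at most $2^{-\Lambda}$. The total time is
$$(2^{n-2q/3}+2^{2q})\,m^{O(1)}\le2^{0.9n}m^{O(1)}.\qquad◀$$

## 6 Main Technical Statement 2: From networks back to circuits

Once its activation patterns are known, a block of iterations is one linear map in homogeneous coordinates. The difficulty is to find these patterns without working at full precision in every step, since a pre-activation can be extremely small. We store the linear forms on which a large cancellation has occurred, and express later forms in terms of them. The exchange rule is related to the construction of barycentric spanners [3].

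### 6.1 An exchange step

Fix $v\in\mathbb R^\nu$ and $\delta\ge0$. For a row $a$, put $|a|_*=\max(|a\cdot v|,\delta)$. For $\eta\le\frac14$, an *$\eta$-answer* for $a$ is a floating-point number $\beta$, with a mantissa of $O(\log(1/\eta))$ bits, such that $|\beta-a\cdot v|\le\eta|a|_*$.

An answer has the sign of $a\cdot v$ whenever $|a\cdot v|>\delta$, and always if $\delta=0$. Rounding an $\eta^2$-answer gives an $\eta$-answer.

▶ **Lemma 14.** *Suppose we have $\eta^2$-answers for a basis $b_1,\dots,b_\nu$, and know the coefficients of $a=\sum\lambda_ib_i$ with relative error $\eta^2$. With $O(\nu)$ floating-point operations of precision $O(\log(1/\eta))$, we obtain one of the following:*

- *(hit) an $\eta$-answer for $a$;*
- *(miss) an index $i$ with $\lambda_i|b_i|_*\ne0$ and $|a|_*\le18\nu\eta\,|\lambda_i|\,|b_i|_*$.*

**Proof.** Let $\beta_i$ and $\tilde\lambda_i$ be the known approximations. Let $i$ attain
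$$\mu=\max_l|\tilde\lambda_l|\max(|\beta_l|,\delta).$$
If $\mu=0$, then $a\cdot v=0$, and we answer $0$.

Otherwise compute $\beta$ within $\eta^2\mu$ of $\sum_l\tilde\lambda_l\beta_l$. Each product differs from $\lambda_l\,b_l\cdot v$ by at most $3\eta^2\mu$. Hence $|\beta-a\cdot v|\le4\nu\eta^2\mu\le\nu\eta\mu$.

If $\max(|\beta|,\delta)\ge8\nu\eta\mu$, then $|a|_*\ge7\nu\eta\mu$, so $\beta$ is an $\eta$-answer. If not, then $|a|_*\le9\nu\eta\mu$, and we conclude using $\mu\le2|\lambda_i||b_i|_*$. ◀

The *exchange procedure* answers a sequence of queries as follows. It starts from the unit rows, with their $\eta^2$-answers. On a miss, it obtains an $\eta^2$-answer for $a$ by more expensive means, and replaces $b_i$ by $a$. Since $\lambda_i\ne0$, the rows remain a basis.

### 6.2 Rational weights

The next proposition is a tool, and we claim no novelty for it. It is in the tradition of the half-GCD algorithm [19, 6], and of the Frank–Tardos principle that the signs of small integer forms depend on few bits [13]. We prove it for lack of a reference in this form.

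Let $\mathrm{mul}(k)$ be the cost of $k$-bit multiplication: $k\log(2k)$ on a Turing machine, and $k$ in a program.

▶ **Proposition 15.** *One algorithm, given a rational net $N$, an integer $T\geq2$ and a dyadic state $z$ with $O(T)$ digits, computes $N^{[T]}(z)$ exactly in $O(\mathrm{mul}(T)\log T)$ steps.*

**Proof.** Represent the state at time $t$ by an integer vector $v_t\in\mathbb Z^\nu$, whose last entry is a common denominator. An iteration asks for the signs of $O(1)$ integer forms in $v_t$, neuron by neuron. It then sets $v_{t+1}=A_{t+1}v_t$. These forms and matrices belong to finite lists. Choose an integer $b$ such that $2^b>18\nu^2$ and all their rows have $\ell^1$-norm at most $2^b$.

Let $J$ be least with $2^J>T$. For $0\le j\le J$, put
$$t_j=2^j\lfloor t/2^j\rfloor,\qquad H_j=2^{b2^j},\qquad \eta_j=H_j^{-2\nu-1}.$$
A *query of level $j$* asks for an $\eta_j$-answer, with $v=v_{t_j}$ and $\delta=0$, for an integer row of $\ell^1$-norm at most $H_j$. Level $0$ gives the required signs. Level $J$ is answered directly from $v_0$.

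We have $v_{t_j}=P_jv_{t_{j+1}}$, where $P_j$ is the identity or a product of $2^j$ consecutive matrices. These products are maintained like the carries of a binary counter, at total cost $O(J\,\mathrm{mul}(T))$.

Each level $j<J$ runs the exchange procedure, restarted whenever $t_j$ changes, with higher levels restarted first. It obtains the $\lambda_i$ by Cramer's rule. It obtains an $\eta_j^2$-answer for $a$ by submitting $aP_j$ to level $j+1$. This is legitimate because $H_{j+1}=H_j^2$ and $\eta_{j+1}=\eta_j^2$.

There are at most $\nu^2$ misses between two restarts. To see this, drop the index $j$. Hadamard's inequality gives $|\lambda_i|\le H^\nu$. So a miss replaces a row of nonzero value by one whose absolute value is at most $\rho=18\nu\eta H^\nu$ times as large.

Suppose that one position were replaced $\nu+1$ times, evicting $a_0,\dots,a_\nu$ in this order. By Cramer's rule, these rows satisfy a nontrivial integer relation with coefficients of absolute value at most $H^\nu$. If $a_l$ is the first row occurring in it, then
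$$0<|a_l\cdot v|\le\nu H^\nu\rho\,|a_l\cdot v|.$$
This is impossible, since $\nu H^\nu\rho=18\nu^2/H<1$.

Level $j$ thus receives $O(2^{J-j})$ queries. Exponents have $O(J)$ bits. If the levels are stored in increasing order on a tape, a query costs $O(\mathrm{mul}(2^j)+(j+1)J)$ steps, head movements included. The sum over all levels is $O(J\,\mathrm{mul}(T))$. Finally, $v_T=P_0\cdots P_{J-1}v_0$. ◀

### 6.3 Real weights: proof of Proposition 7

With real weights, Cramer's rule no longer bounds the $\lambda_i$, and the number of misses need not be constant. We bound it by a potential. We also keep the rows symbolic, and share the work of evaluating them among all the orbits.

Take $C$ from Lemma 8, put $\delta=2^{-CT}$, and round the irrational weights to multiples $\theta_1,\dots,\theta_s$ of $\delta$. Cut the computation into *epochs* of at most $h=\lfloor T^{2\gamma}\rfloor$ iterations. Note that $h^{s+1}\le T^{0.04}$.

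An epoch starts from a dyadic vector $v=(z,1)\in\mathbb R^\nu$ with $O(T)$ digits. At each ReLU we choose between the identity and zero. After multiplication by a known positive integer of $O(h)$ bits, every neuron value has the form $a(\theta)\cdot v$, where $a$ is a row of integer polynomials in $s$ indeterminates. These polynomials have degree $O(h)$ and coefficient $\ell^1$-norm $2^{O(h)}$.

We choose according to the sign of an answer for $a(\theta)$, so a wrong choice perturbs the neuron by at most $\delta$. At the end of the epoch, we compute the state within $\delta$. By Lemma 8, the final error is at most $2^{-T}$.

Call an integer polynomial *small* if its degree in each indeterminate is at most $C_1h$ and its $\ell^1$-norm is at most $2^{C_1h}$. Choose the integer $C_1$ so that the entries of our rows, and the $\nu\times\nu$ determinants formed from them, are small. Since $\theta$ is dyadic, the nonzero values of small polynomials have floating-point exponents of $O(\log T)$ bits.

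▶ **Lemma 16.** *Let $T^{0.98}\le L\le O(T)$ and $Z\ge T^2$. A circuit of size $\tilde O(ZL)$ evaluates any $Z$ small polynomials at $\theta$, with relative error $2^{-L}$.*

**Proof.** The small polynomials form a finite set, spanning a space of dimension $G=O(h^s)$. Choose a basis $g_1,\dots,g_G$ greedily: $g_i$ minimizes $|g(\theta)|$ among the small $g$ outside the span of $g_1,\dots,g_{i-1}$. Then $|g_i(\theta)|$ is nondecreasing in $i$.

For a small $g\neq0$, Cramer's rule gives $\Delta g=\sum_jk_jg_j$. Here $\Delta\ne0$ is fixed, and $\Delta$ and the $k_j$ are integers of absolute value at most $2^W$, where $W=C_1hG=O(T^{0.04})$. Given the adjugate matrix as advice, computing the $k_j$ costs $\tilde O(G^2W)\le\tilde O(L)$.

Call the largest $i$ with $k_i\ne0$ the *type* of $g$. If $g_i(\theta)=0$, then $g(\theta)=0$. Otherwise,
$$g(\theta)=\frac{g_i(\theta)}{\Delta}\sum_{j\le i}k_j\rho_{ij},\qquad\text{where }\rho_{ij}=\frac{g_j(\theta)}{g_i(\theta)}\in[-1,1].\tag{2}$$
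The greedy choice gives $|g(\theta)|\ge|g_i(\theta)|$, so the sum in (2) has absolute value at least 1. It therefore suffices to know the $\rho_{ij}$ to $O(L)$ binary places, and the prefactor to $O(L)$ significant bits. These are also advice.

For a fixed type, the sum in (2) is a subset sum of a fixed table, whose entries are the numbers $\pm2^l\rho_{ij}$ with $j\le i$ and $0\le l\le W$. The table has $O(GW)=O(T^{0.08})$ entries, which is at most $L^{0.1}$ for large $T$. Write the entries in two's complement with $L'=\Theta(L)$ bits, where $L'\ge L$.

For $L'$ polynomials of the same type, multiply the 0/1 matrix of their subsets by the 0/1 matrix of the digits of the table, and propagate the carries. By [12, 23], this takes time $\tilde O(L^2)$.

Sort the $Z$ polynomials by type, treat them in at most $Z/L'+G$ groups, and restore their order. The total time is $\tilde O(ZL)$. Convert this machine to a circuit, and hardwire the advice. ◀

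**Proof of Proposition 7.** Put $L=\lceil T^{1-\gamma}\rceil\ge T^{0.98}$ and $\eta=2^{-L}$. We first describe a circuit for one orbit, which uses *evaluation gates* for small polynomials. Each such gate is charged its precision.

In each epoch, run the exchange procedure and keep the basis symbolic. Each $\lambda_i$ is a quotient of the values of two small determinants. So applying Lemma 14 costs $\tilde O(L)$, including the symbolic arithmetic. A miss is resolved by evaluating the entries of the row to precision $O(T)$ and multiplying by $v$, at cost $\tilde O(T)$. Starting and ending an epoch also cost $\tilde O(T)$.

To count the misses, consider
$$\Phi=\frac{\prod_i|b_i(\theta)|_*}{|\det(b_1(\theta),\dots,b_\nu(\theta))|}.$$
Initially $\Phi\le2^{O(T)}$, and at all times $\Phi\ge\delta^\nu2^{-O(h)}=2^{-O(T)}$. A miss multiplies the determinant by $\lambda_i$, so by Lemma 14 it multiplies $\Phi$ by at most $18\nu\eta$. An epoch therefore has $O(T/L)=O(T^\gamma)$ misses.

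A circuit needs a fixed schedule. Divide each epoch into *phases*, each made of $\lceil T^\gamma\rceil$ slots for Lemma 14, followed by one slot for resolving a miss. After a miss, the computation idles until that last slot.

Until the epoch is complete, every phase resolves a miss or answers $\lceil T^\gamma\rceil$ of its $O(h)$ queries. So $O(T^\gamma)$ phases suffice, and each costs $\tilde O(T^\gamma L+T)=\tilde O(T)$. There are $O(T^{1-2\gamma})$ epochs, for a total cost of $\tilde O(T^{2-\gamma})$.

Now take $Z$ copies of this circuit. Replace the $Z$ copies of each evaluation gate by one circuit from Lemma 16. ◀

## 7 Proof of Theorems 2 and 5

**Proof of Theorem 2.** Let $N$ compute $f$ in time $\tau$ with name $w$. We take $c=\bar u$ for an infinite word $u$. It begins with a self-delimiting description of the architecture of $N$, its rational weights, the constant $C$ of Lemma 8, and the integer parts of the other weights and of $w$. It continues by interleaving the digits of their fractional parts with the word
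$$1^{\tau(1)}\,0\,1^{\tau(2)-\tau(1)}\,0\cdots.$$

Given $p$, one fixed rational program reads $T=\tau(p+1)$, and $CT$ digits of each of these reals, in $O(T)$ steps. It sets $q=CT$.

Given $\tilde x$, it simulates $T$ iterations from $(\tilde x,2^{-p-1},w)$ in fixed-point arithmetic. This requires $O(T)$ operations on numbers of $O(T)$ bits, hence $O(T^2)$ steps by linear-time multiplication. If $N$ is rational, it instead uses Proposition 15 and a final division, in $O(T\log T)$ steps.

By Lemma 8, the result is within $2^{-T}+2^{-p-1}\le2^{-p}$ of $f(x)$ whenever $\|x-\tilde x\|\le2^{-q}$. Clip it to $[0,1]^d$ and apply Lemma 11. ◀

**Proof of Theorem 5.** Fix a standard encoding of formulas that allows padding. If a nonempty word $u$ encodes a formula $\varphi$ with $n\le\log^2|u|$ variables, put $\rho(u)=2^{-n}\#\varphi$. Otherwise put $\rho(u)=0$. Define
$$f_\#(x)=\sum_u\rho(u)\,\mathrm{ReLU}\big(4^{-|u|-2}-|x-\bar u|\big).$$
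Distinct words satisfy $|\bar u-\bar u'|\ge4^{-\min(|u|,|u'|)-1}$. The terms thus have disjoint supports, and $f_\#$ is 1-Lipschitz.

*Item 1.* Given $p$, take $q=p+1$. Given $\tilde x$, look for a word $u$ of length at most $p$ with $|\tilde x-\bar u|\le4^{-|u|-2}$. For each length $\ell$, the only candidate for $\bar u$ is the nearest multiple of $4^{-\ell}$, so the search takes polynomial time.

If there is no such word, then $f_\#(\tilde x)\le4^{-p-3}$, and we return $0$. Otherwise we compute $\rho(u)$ and return $f_\#(\tilde x)$ exactly. This requires one count, for a formula of length at most $p$ with at most $\log^2p$ variables.

Perform the count by exhaustive search or by the programs of Theorem 3. Lemma 11 gives the exponents $1$, $0.9$ and $\frac12+\frac1r$, the last with $O(r\log r)$ irrational weights.

*Item 2.* Suppose that $N$ computes $f_\#$ with name $w$, in a time $\tau$ of exponent $\alpha$. Consider formulas $\varphi$ with $n$ variables and polynomial length. For large $n$, pad the encoding to a word $u$ of length $\ell=\lceil2^{\sqrt n}\rceil$, and put
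$$p=2\ell+n+7,\qquad T=\tau(p).$$
Since $\log p=\sqrt n+O(1)$, we have $T\le2^{(\alpha+o(1))n}$. Moreover, $f_\#(\bar u)=2^{3-p}\#\varphi$. An approximation of $N^{[T]}(\bar u,2^{-p},w)$ within $2^{-T}$ gives $f_\#(\bar u)$ within $2^{1-p}$, and so determines $\#\varphi$. By Lemma 8, only $O(T)$ digits of $w$ matter, and a circuit can hardwire them.

If $N$ is rational, Proposition 15 yields circuits of size $2^{(\alpha+o(1))n}$ for $\#\varphi$. Hypothesis 4 forces $\alpha\ge1$.

Now let $N$ have $s$ irrational weights, and suppose that $\alpha(2-\gamma)<1$. Given a formula of polynomial length with $n'$ variables, put $n=\lfloor n'/3\rfloor$. Fixing the other $n'-n$ variables in all possible ways produces $Z=2^{n'-n}$ formulas with $n$ variables.

Since $\alpha<1$, we have $Z\ge T^2$ for large $n'$. By Proposition 7, all $Z$ counts and their sum are computed by a circuit of size
$$2^{\,n'-(1-\alpha(2-\gamma))\,n'/3+o(n')}.$$
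This contradicts Hypothesis 4. Hence
$$\alpha\ge\frac1{2-\gamma}\ge\frac12+\frac\gamma4=\frac12+\frac1{200(s+1)}.\qquad◀$$

## 8 Conclusion

A universal rational network can follow any ReLU network with a quadratic slowdown. Under Hypothesis 4, the exponent 2 cannot be lowered, and no choice of real weights for the universal network brings the slowdown down to nearly linear. The weights responsible for this carry no useful information. They help only because the network can multiply by them in one step.

Two questions remain open:

1.) Under Hypothesis 4, the best exponent for $f_\#$ with $s$ irrational weights lies between $\frac12+\Omega(1/s)$ and $\frac12+O(\log s/s)$. The logarithm comes from serving all input lengths with the same weights. Can it be removed?

2.) Our construction needs very long runs of zeros in the weights. Do randomly chosen real weights, or constants such as $\pi$, also give a polynomial speed-up?
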